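# A Short Proof of the Stability Characterization of Ranking Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Zhou [2013] showed that a bipartite ranking problem is learnable exactly when it has a universally average stable asymptotic empirical risk minimizer (AERM). We prove this theorem in a few lines and with better rates. The proof needs no variance or concentration bound, no decomposition of the sample and no estimate for repeated indices. As in the original proof, the stable AERM is randomized. A separate, longer argument shows that it can be made both deterministic and symmetric whenever the given learner is deterministic.

## 1 Introduction

A basic task of learning theory is to say which problems can be learned. For binary classification and bounded regression the answer is uniform convergence [Blumer *et al.*, 1989; Alon *et al.*, 1997]. For general losses it is the existence of a stable AERM [Shalev-Shwartz *et al.*, 2010].

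In bipartite ranking the loss is charged to pairs, so the empirical risk is an average of dependent terms. Gao and Zhou [2013] extended the stability characterization to this setting. Their proof bounds the variance of the empirical risk by a theorem of Devroye [1991], runs a learner on a random subsample, splits the empirical risk into four blocks, and treats separately the event that an index is drawn twice.

In this paper, we keep the subsample and replace its analysis by two observations.

- A subsample drawn with replacement is exactly an i.i.d. sample from the empirical distributions. For these distributions, consistency *is* the AERM property.
- An instance that is not drawn cannot affect the output. This is stability.

Sections 2 and 3 give related work and definitions. Section 4 contains the whole proof. Section 5, which Section 4 does not use, goes beyond the original proof by removing the randomness. Section 6 concludes.

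## 2 Related Work

Agarwal and Roth [2005] gave separate necessary and sufficient conditions for ranking learnability, and Agarwal and Niyogi [2009] derived generalization bounds from uniform stability. The only earlier proof of the ranking characterization known to us is that of Gao and Zhou [2013].

The closest argument for single-instance losses is Lemma 24 of Shalev-Shwartz *et al.* [2010], later adapted by Wang *et al.* [2016]. It already applies the learner to the empirical distribution. However, it samples without replacement, so it must condition on the absence of duplicates, bound the probability of that event, and keep the subsample near size $\sqrt m$ or below. None of this is needed here.

The individual ideas in Section 4 are known, and our point is that they suffice. Bun *et al.* [2015] sample with replacement to turn private learners into private empirical learners. Bounding stability by the chance that an index is drawn goes back to the analysis of bagging [Elisseeff *et al.*, 2005]. The exchange of training and test instances appears in [Bousquet and Elisseeff, 2002] and is also used by Gao and Zhou.

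Section 5 borrows the prefix algorithm from Shalev-Shwartz *et al.* [2010], and the selection of a best subsample from sample compression [Littlestone and Warmuth, 1986; David *et al.*, 2016]. It also uses the standard idea that a random function extracts randomness from any small family of sources (see [Trevisan and Vadhan, 2000]).

## 3 Background

A ranking problem consists of an instance space $\mathcal X$, a class $\mathcal H$ of real-valued functions, and a cost $c\colon\mathcal H\times\mathcal X\times\mathcal X\to[-B,B]$. A sample $S=(S_+,S_-)$ has independent entries $x_1^+,\dots,x_m^+\sim\mathcal D_+$ and $x_1^-,\dots,x_n^-\sim\mathcal D_-$. For fresh $x^+\sim\mathcal D_+$ and $x^-\sim\mathcal D_-$, put

$$R(h)=E[c(h,x^+,x^-)],\qquad \hat R_S(h)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n c(h,x_i^+,x_j^-).$$

Let $R^*$ and $\hat R_S^*$ be their infima over $\mathcal H$, which need not be attained.

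An algorithm $\mathscr A$ maps $S$ to $\mathscr A_S\in\mathcal H$. It may use independent random choices, and expectations include these. It is *symmetric* if reordering $S_+$ or $S_-$ does not change the law of its output. Gao and Zhou introduce algorithms as deterministic symmetric maps, but the AERM they construct is randomized. Section 4 allows randomization, as their proof does, and Section 5.2 covers the stricter reading. As usual, $\hat R_S^*$ and the cost of an algorithm's output are assumed jointly measurable in their arguments.

A *rate* is a function of $(m,n)$ that tends to zero as $m,n\to\infty$. Let $S^{ij}$ be $S$ with $x_i^+,x_j^-$ replaced by $x^+,x^-$, and write

$$\Gamma_{ij}=E\big[c(\mathscr A_S,x^+,x^-)-c(\mathscr A_{S^{ij}},x^+,x^-)\big].$$

**Definition 1** *Under $\mathcal D_+$ and $\mathcal D_-$, an algorithm $\mathscr A$ is*

- *consistent with rate $\epsilon_{\rm con}$ if $E[R(\mathscr A_S)]-R^*\le\epsilon_{\rm con}(m,n)$;*
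- *an AERM with rate $\epsilon_{\rm erm}$ if $E[\hat R_S(\mathscr A_S)-\hat R_S^*]\le\epsilon_{\rm erm}(m,n)$;*
- *average stable with rate $\beta$ if $|\Gamma_{ij}|\le\beta(m,n)$ for all $i\in[m]$ and $j\in[n]$.*

*A property holds universally if one rate serves for all $\mathcal D_+$ and $\mathcal D_-$. The problem is learnable if some algorithm is universally consistent.*

## 4 Average Stability and Learnability

We start with sufficiency.

**Theorem 1** *If, under $\mathcal D_+$ and $\mathcal D_-$, an algorithm $\mathscr A$ is an AERM with rate $\epsilon_{\rm erm}$ and average stable with rate $\beta$, then it is consistent with rate $\epsilon_{\rm erm}+\beta$.*

**Proof** Exchanging $(x_i^+,x_j^-)$ with $(x^+,x^-)$ preserves the joint law, so

$$\Gamma_{ij}=E[R(\mathscr A_S)]-E[c(\mathscr A_S,x_i^+,x_j^-)].\tag{1}$$

Averaging over $i$ and $j$ gives

$$E[R(\mathscr A_S)]\le E[\hat R_S(\mathscr A_S)]+\beta\le E[\hat R_S^*]+\epsilon_{\rm erm}+\beta.\tag{2}$$

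Finally, $E[\hat R_S^*]\le E[\hat R_S(h)]=R(h)$ for every $h\in\mathcal H$. ∎

For necessity, take an algorithm $\mathscr A$ and positive integers $k,l$. Let $\hat{\mathscr A}$ draw $k$ indices from $[m]$ and $l$ indices from $[n]$, all independently and uniformly, and run $\mathscr A$ on the corresponding positive and negative instances. This algorithm is symmetric.

**Theorem 2** *If $\mathscr A$ is universally consistent with rate $\epsilon_{\rm con}$, then under all distributions $\hat{\mathscr A}$ satisfies the AERM and average stability inequalities with*

$$\epsilon_{\rm erm}(m,n)=\epsilon_{\rm con}(k,l),\qquad \beta(m,n)=2B\Big(\frac km+\frac ln\Big).$$

**Proof** Fix $S$. The drawn instances are i.i.d. samples from the empirical distributions of $S_+$ and $S_-$, and the expected risk under these distributions is $\hat R_S$. Consistency of $\mathscr A$ under them therefore reads

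$$E[\hat R_S(\hat{\mathscr A}_S)\mid S]-\hat R_S^*\le\epsilon_{\rm con}(k,l).\tag{3}$$

Next, run $\hat{\mathscr A}$ on $S$ and on $S^{ij}$ with the same indices. The outputs agree unless the positive index $i$ or the negative index $j$ is drawn. This has probability at most $k/m+l/n$, and two costs differ by at most $2B$. ∎

Taking $k=\lfloor m^{1/4}\rfloor$ and $l=\lfloor n^{1/4}\rfloor$ makes both bounds tend to zero. This proves the main theorem.

**Theorem 3** ([Gao and Zhou, 2013, Theorem 4]) *Learnability of a ranking problem is equivalent to the existence of an algorithm that is universally an AERM and universally average stable. The algorithm can be taken symmetric.*

The quantitative statements behind it [Gao and Zhou, 2013, Theorems 2 and 3] follow as well. With these values of $k$ and $l$, each of our rates is theirs with some terms removed:

| Rate | This paper | Additional terms in the original |
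|---|---|---|
| Consistency | $\epsilon_{\rm erm}+\beta$ | $B\sqrt{1/m+1/n}$ |
| AERM | $\epsilon_{\rm con}(k,l)$ | $2B/\sqrt m+2B/\sqrt n$ |
| Stability | $2B(m^{-3/4}+n^{-3/4})$ | $2B(mn)^{-3/4}+B\sqrt{2/m+2/n}$ |

## 5 Deterministic Algorithms and Learnability

In this section $\mathscr A$ is deterministic and universally consistent. Section 5.1 removes the randomness quickly at the price of symmetry, and Section 5.2 removes it while keeping symmetry.

### 5.1 Order-Dependent Algorithms

For $k\le m$ and $l\le n$, let $\mathscr A'$ run $\mathscr A$ on the first $k$ positive and the first $l$ negative instances. Put $\epsilon=\epsilon_{\rm con}(k,l)$ and $\beta=2B(k/m+l/n)$.

**Corollary 1** *Under all distributions, $\mathscr A'$ satisfies $\frac1{mn}\sum_{i,j}|\Gamma_{ij}|\le\beta$ and $E[\hat R_S(\mathscr A'_S)-\hat R_S^*]\le2\epsilon+2\beta$.*

**Proof** The first bound holds because $\Gamma_{ij}=0$ when $i>k$ and $j>l$. By Eq. (1) and consistency, $E[\hat R_S(\mathscr A'_S)]\le R^*+\epsilon+\beta$. Eq. (2) for $\hat{\mathscr A}$ gives $R^*\le E[\hat R_S^*]+\epsilon+\beta$. ∎

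Theorem 1 uses only the average of the $\Gamma_{ij}$, so this averaged stability is also sufficient.

### 5.2 Symmetric Algorithms

Choosing the empirically best subsample would be deterministic and symmetric. But there are $m^kn^l$ candidates, too many for a union bound when $m$ is exponentially larger than $n$. We show that either few candidates suffice, or the sample itself can supply the random indices. We have not found the following statement proved elsewhere, and we do not claim that its proof is as simple as those above.

**Theorem 4** *Theorem 3 remains true when all algorithms are required to be deterministic and symmetric.*

We use the inequality of Hoeffding [1963]: if the $Z_t$ are independent with mean zero and $|Z_t|\le a_t$, then

$$\Pr\Big[\big|\textstyle\sum_tZ_t\big|\ge u\Big]\le2\exp\big(-u^2/(2\textstyle\sum_ta_t^2)\big).$$

**Proof** Sufficiency is Theorem 1. For necessity, rescale $c$ to $[0,1]$. By Eq. (1), every $\Gamma_{ij}$ of a symmetric algorithm equals the expectation of $R-\hat R_S$ at its output.

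Fix $\delta\in(0,1/4)$. For all sufficiently large $m$ and $n$, we construct a deterministic symmetric output $h$ such that, under all distributions,

$$E[\hat R_S(h)-\hat R_S^*]=O(\delta),\qquad \big|E[R(h)-\hat R_S(h)]\big|=O(\delta).\tag{4}$$

Letting $\delta$ decrease slowly enough with $\min(m,n)$ then proves the theorem. The two classes play the same role, so assume $m\ge n$. The constants in $O(\delta)$ are absolute. All other asymptotics are for fixed $\delta$ and $n\to\infty$, uniformly in $m\ge n$ and in the distributions.

*Candidates.* Choose $k$ with $\epsilon_{\rm con}(k,k)\le\delta$, and set

$$d=k+1,\qquad b=10d,\qquad K=\lceil(b+1)d^2/\delta\rceil,\qquad\eta=\delta/d.$$

The cost of $\mathscr A$ trained on $k+k$ instances is a measurable function of $2k+2$ instances, so it involves only countably many measurable subsets of $\mathcal X$. It is therefore a Borel function of their images under a single measurable map $\mathcal X\to\mathbb R$. Sort each sample by this map, breaking ties by a fixed total order on $\mathcal X$. Ties affect no candidate's cost, so we treat instances as reals and write the sorted samples as $x_1\le\dots\le x_m$ and $y_1\le\dots\le y_n$.

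For $\omega=(I,J)\in\Omega=[m]^k\times[n]^k$, let $h_\omega=\mathscr A_{(x_I,y_J)}$. By Eq. (3),

$$\operatorname{avg}_{\omega\in\Omega}\hat R_S(h_\omega)\le\hat R_S^*+\delta.\tag{5}$$

Let $\phi(T,x)$ be $\operatorname{avg}_{J,j}c(\mathscr A_{(T,y_J)},x,y_j)$, rounded down to a multiple of $\delta$. The *table* of the sample is the function $\pi(I,i)=\phi(x_I,x_i)$ on $[m]^d$.

Put $s=\lfloor m/K\rfloor-1$. The separating ranks $s+1,2(s+1),\dots,K(s+1)$ are each preceded by a *cell* of $s$ ranks. The *core* of a cell omits its first and last $\lceil\eta s\rceil$ ranks, and a *box* is a product of the cores of $d$ distinct cells. Call a table *wild* if it is nonconstant on each of $b$ boxes, no two of which share a cell. Otherwise call it *tame*.

Fix a set $V$ containing one rank from each core. The output is defined as follows.

- If $\pi$ is tame, output $h_\omega$ for the first $\omega\in V^k\times[n]^k$ that minimizes $\hat R_S(h_\omega)$.
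- If $\pi$ is wild, output $h_{\sigma(\pi)}$, where $\sigma$ is a fixed map from tables to $\Omega$ chosen in Step 4.

This rule depends only on the sorted samples.

*Step 1: small families generalize.* For any fixed nonempty $W\subseteq[m]^k$ with $|W|\le K^k$, we claim that

$$E\Big[\max_{\omega\in W\times[n]^k}|R(h_\omega)-\hat R_S(h_\omega)|\Big]=o(1),\tag{6}$$

uniformly in $W$. Let $\tilde R(h)=\operatorname{avg}_iE_{x^-}[c(h,x_i,x^-)]$.

Given $S_+$, each candidate is specified by an element of $W$ and $k$ positions in the unsorted $S_-$, and it is independent of the other negative instances. Hoeffding's inequality and a union bound over at most $(Kn)^k$ candidates bound the expected maximum of $|\hat R_S-\tilde R|$ by $O(\sqrt{\ln n/n})$.

Given $S_-$, the same argument for the positive instances, over all $|\Omega|\le m^{2k}$ candidates, bounds the expected maximum of $|\tilde R-R|$ by $O(\sqrt{\ln m/m})$. This proves Eq. (6).

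*Step 2: tame tables have a good candidate.* Take a maximal family of boxes on which $\pi$ is nonconstant and no two of which share a cell. It uses fewer than $bd$ cells, and $\pi$ is constant on every box avoiding them. Hence $d$ independent uniform cells form a box on which $\pi$ is constant with probability at least $1-(b+1)d^2/K\ge1-\delta$. In such a box, moving the first $k$ coordinates to their representatives in $V$ does not change $\pi$.

The cores have equal sizes and cover a fraction $1-2\eta-o(1)$ of $[m]$. Since $d\eta=\delta$, the averages of $\pi$ over $[m]^d$ and over $V^k\times[m]$ differ by $O(\delta)$. So for tame $\pi$ the output satisfies

$$\hat R_S(h)\le\operatorname{avg}_{\omega\in\Omega}\hat R_S(h_\omega)+O(\delta).\tag{7}$$

*Step 3: each wild table is unlikely.* Fix $\phi$ and a wild table $\pi_0$. We claim that for every distribution of the positive instances,

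$$\Pr[\pi=\pi_0]=O(m^{-b/2})=O(m^{-5d}).\tag{8}$$

Composing $\phi$ with the quantile function, we may assume that the instances are uniform on $(0,1)$. Given the values at the separating ranks, the cells are independent, and each is a sorted i.i.d. sample from an interval.

Each of the $b$ boxes for $\pi_0$ contains two entries that differ in just one coordinate and have different values. Call that coordinate's cell *active*, and condition also on all inactive cells. Freezing the other coordinates of $\phi$ and testing for one of the two values gives a fixed function $f$ into $\{0,1\}$. The event $\pi=\pi_0$ prescribes the word $w\in\{0,1\}^s$ that $f$ spells along the active cell, and both symbols occur in its core.

The $b$ active cells remain independent, so it suffices to show that $w$ has probability $O(s^{-1/2})$. By Stirling's formula, uniformly in $p$ and for $0<t<N$,

$$\Pr[\mathrm{Bin}(N,p)=t]=O\big(\min(t,N-t)^{-1/2}\big).$$

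If both symbols occur at least $\eta s/2$ times in $w$, apply this to the number of ones. Otherwise one symbol, say $1$, occurs fewer than $\eta s/2$ times. Condition on which of the cell's unsorted points have $f=1$, and on their values. The remaining points are i.i.d. The word $w$ prescribes how many of them lie to the left of a chosen $1$ in the core, with at least $\eta s/2$ on each side. The binomial bound applies again, proving Eq. (8).

*Step 4: wild tables can replace random indices.* We find one map $\sigma$ such that, under all distributions and for both $F=R$ and $F=\hat R_S$,

$$\Big|E\Big[\mathbf 1\{\pi\text{ wild}\}\big(F(h_{\sigma(\pi)})-\operatorname{avg}_{\omega\in\Omega}F(h_\omega)\big)\Big]\Big|=O(\delta).\tag{9}$$

Condition on $S_-$. In both cases $F(h_{(I,J)})=\operatorname{avg}_ig(x_I,x_i,J)$ for a fixed function $g$ into $[0,1]$. Rounding $g$ down to multiples of $\delta$ changes the expectation by at most $\delta$.

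Now draw a sorted pool of $m^3$ independent instances from $\mathcal D_+$, and draw $S_+$ from the pool with replacement. An index repeats with probability at most $1/m$, and otherwise $S_+$ has its original law. So this changes the expectation by at most $2/m$.

Given the pool, the expectation is determined by $\sigma$ and the arrays of values of $\phi$ and $g$ on the pool. These arrays have at most $2m^{3d}n^k$ entries in total, so there are only $\exp(O(m^{4d}))$ possibilities for them.

Fix one possibility, and choose the values $\sigma(\pi_0)\in\Omega$ independently and uniformly. The expectation becomes a sum, over wild $\pi_0$, of independent mean-zero terms bounded in absolute value by $\Pr[\pi=\pi_0]$. By Eq. (8), applied to the uniform distribution on the pool, the squares of these bounds sum to $O(m^{-5d})$. By Hoeffding's inequality, the sum exceeds $\delta$ in absolute value with probability at most $2\exp(-\gamma m^{5d})$, for some $\gamma>0$ independent of $m$ and $n$. For large $m$, a union bound leaves one $\sigma$ that works for all the arrays. This proves Eq. (9).

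Finally, Eqs. (5), (7) and (9) give the first half of Eq. (4). For the second half, tame tables contribute $o(1)$ by Eq. (6) with $W=V^k$. By Eq. (9), wild tables contribute at most

$$O(\delta)+\operatorname{avg}_{\omega\in\Omega}E\big[|R(h_\omega)-\hat R_S(h_\omega)|\big],$$

and the last term is $o(1)$ by Eq. (6) with $W$ a singleton. ∎

## 6 Conclusion and Future Work

The characterization of Gao and Zhou follows from one exchange of variables, one application of the learner to the empirical distributions, and one union bound. The dependence between pairs never has to be estimated.

With more work, the characterization also holds within the class of deterministic symmetric algorithms. That argument is nonconstructive, and it would be interesting to find an explicit algorithm of this kind with rates close to those of Theorem 2.
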